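# EXACT LIMITS OF SENSOR-LEVEL ANOMALY ISOLATION IN NETWORKS WITH AN UNKNOWN PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that observe a common unknown parameter must summarize their data before they know what normal data look like. This paper determines what this costs in isolating anomalous sensors. It considers $n$ sensors from finitely many classes, a compact parameter set, continuous and identifiable measurement laws, independent anomalies of vanishing probability, and $c\log n$ measurements per sensor. For all but countably many $c$, the limiting optimal error probability is found for local decisions, for ranking by local scores, and for $M$-valued messages with arbitrary fusion. One directed graph governs all three, through its paths, cycles, and colorings, respectively.

For scalar linear Gaussian sensors with a bias fault and a signal range of at least five times the bias, $M$ messages multiply the required number of measurements by exactly $(1-2/M)^{-2}$. Two messages then fail for every $c$. Three suffice, and the same messages also estimate the parameter at the centralized rate. For fixed networks with one anomaly, the best error exponent of ranking is also found. It can be zero when the centralized exponent is positive, which refutes an optimality claim of Sihag and Tajer.

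***Index Terms*—** Anomaly isolation, decentralized detection, parameter estimation, graph coloring, error exponents.

## 1. INTRODUCTION

### 1.1. Overview

Consider $n$ sensors that observe a random parameter $X$ and report to a fusion center (FC). Sensor $i$ takes $k$ measurements. In the additive model these are

$$Y_i^j=h_i(X)+N_i^j,\qquad j\in\{1,\dots,k\},\tag{1}$$

and an anomaly changes $h_i$, the noise law, or both. The FC must isolate the set $S$ of anomalous sensors and estimate $X$.

The sensors are dependent through $X$, so the optimal test couples all of them and ranges over exponentially many sets. Sihag and Tajer [1] proposed summarizing each sensor by its marginal likelihood ratio, and stated without proof that this preserves the optimal error exponent [1, Theorem 4]. Behind that statement is a basic question: *what must a sensor report, without knowing $X$, for the network to isolate its anomalies as well as it could from the raw data?*

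### 1.2. Relevant Studies

Centralized isolation with unknown measurement laws is studied in [2] and, sequentially, in [3]. For Gaussian shifts from a known baseline, the centralized threshold for exact isolation is known from variable selection [4].

Decentralized detection with many conditionally independent sensors is analyzed in [5]. Dependence through a hidden variable is treated in [6], and unknown sensor labels in [7]. Exponents for one-bit and zero-rate messages under simple hypotheses are given in [8]. These studies decide on one global hypothesis. Here every sensor has its own hypothesis, and the meaning of its data depends on $X$.

Several tools below come from elsewhere. Chromatic numbers describe zero-error coding with side information [9]. The coloring problem on the line in Theorem 4 was solved in [10]. The color elimination in Theorem 3 follows the topological theory of coloring maps [11], and Lemma 2 adapts a conditioning argument of Csiszár [12]. Periodic quantizers are familiar from coding with side information [13] and from distributed mean estimation [14].

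### 1.3. Contributions

The first three results assume the large-network model of Section 2.

1. **Exact error probability.** Theorem 1 gives the limiting optimal error of each architecture for all but countably many $c$. Corollary 1 gives a sharp threshold on $k/\log n$.
2. **Number of messages.** If the parameter has dimension $p$, each sensor's two laws are distinct, and both laws identify the parameter, then $2p+3$ messages suffice with $k=O(\log n)$ (Theorem 3). Some such models need $p+1$ (Theorem 6).
3. **Bias faults.** For linear sensors with Gaussian noise and a wide enough signal range, using $M$ messages is exactly as costly as shrinking the bias by the factor $1-2/M$ (Theorem 4). This extends to regular log-concave noise when the anomaly probability is $n^{-o(1)}$. Under Gaussian noise, the same messages estimate $X$ with error of order $(nk)^{-1/2}$ in probability (Theorem 5).
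4. **Fixed networks.** For one anomaly and continuous laws, Theorem 2 gives the best error exponent of ranking. A three-sensor example shows that [1, Theorem 4] is false as stated.

## 2. NETWORK MODEL

The parameter $X$ lies in a compact metric space $\Theta$, and its prior $\pi$ has full support. Each sensor has a known class $a$, from a fixed finite set, and an unknown state $s$, which is $0$ if it is nominal and $1$ if it is anomalous. Given $X=x$ and the states, all measurements are independent. Those of a sensor of class $a$ in state $s$ have law $P^s_{a,x}$, on an arbitrary measurable space.

Let $D$ and $D_\alpha$ denote the Kullback–Leibler and Rényi divergences. We assume the following.

- **(A1) Continuity.** For every $\alpha>1$, $D_\alpha(P^s_{a,x}\|P^s_{a,x'})\to0$ uniformly as the distance between $x$ and $x'$ tends to zero.
- **(A2) Identifiability.** If $x\ne x'$, then $P^0_{a,x}\ne P^0_{a,x'}$ for some class $a$.

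Except in Section 4.1, we let $n\to\infty$ with each class holding at least a fixed positive fraction of the sensors. The states are independent of each other and of $X$. Each sensor is anomalous with probability $\epsilon_n$, and

$$\epsilon_n\to0,\qquad \epsilon_n=n^{\beta-1+o(1)},\qquad 0<\beta\le1,\qquad k=\lceil c\log n\rceil .\tag{2}$$

We compare four architectures. There is no feedback. Sensors may use different rules and private randomness.

- **Local decisions.** Each sensor declares its own state.
- **Ranking.** Each sensor reports a real score. The FC declares anomalous the sensors whose scores exceed a common cut, which may depend on all the scores.
- **$M$ messages.** Each sensor sends one of $M\ge2$ symbols, and the FC is unrestricted.
- **Centralized.** The FC sees all measurements.

For a given architecture, $\mathsf P_{\rm is}$ denotes the infimum of $\mathbb P(\hat S\ne S)$ over its rules.

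The first lemma is standard. Its parts follow from the law of large numbers, Hölder's inequality, and the Donsker–Varadhan inequality. Events may involve independent random seeds.

**Lemma 1.** *Let $\alpha>1$.*

*(a) If $D(Q\|P)<r$ and $\theta>0$, then for all large $k$, every event $E$ with $Q^k(E)\ge\theta$ has $P^k(E)\ge e^{-kr}$.*

*(b) $P^k(E)\le\big[e^{kD_\alpha(P\|P')}P'^{\,k}(E)\big]^{1-1/\alpha}$ for every event $E$.*

*(c) $D(Q\|P')\le\frac{\alpha}{\alpha-1}D(Q\|P)+D_\alpha(P\|P')$.*

The next lemma replaces the method of types on general alphabets.

**Lemma 2.** *Given laws $P_1,\dots,P_N$ and $\Lambda>0$, the space of $k$ measurements has a partition into at most $(k\Lambda+2)^N$ cells $C$, with associated laws $Q_C$, such that for all $j$ and $C$,*

$$P_j^k(C)\le eN\exp\big(-k\min\{D(Q_C\|P_j),\Lambda\}\big).\tag{3}$$

*Proof.* Let $\mu=\sum_jP_j^k$ and $L_j=dP_j^k/d\mu\le1$. Partition by the values of $\min\{\lfloor-\log L_j\rfloor,\lceil k\Lambda\rceil\}$, $j\le N$. Cells with $\mu(C)=0$ satisfy (3) trivially. For the others, let $Q_C$ be the average of the $k$ marginals of $\mu_C=\mu(\cdot\mid C)$.

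If the $j$th value on $C$ is $\lceil k\Lambda\rceil$, then $P_j^k(C)\le Ne^{-k\Lambda}$. Otherwise $L_j$ varies by a factor of at most $e$ on $C$, so $d\mu_C/dP_j^k\le e/P_j^k(C)$. Since $P_j^k$ is a product measure and $D$ is convex,

$$kD(Q_C\|P_j)\le D(\mu_C\|P_j^k)\le1-\log P_j^k(C).\qquad∎$$

**Lemma 3.** *Fix $\delta>0$. A fixed number of sensors, called helpers, can send one bit each so that the FC locates $X$ within $\delta$ with probability tending to one, uniformly in $X$. With probability tending to one, all helpers are nominal.*

*Proof.* The last claim holds because $\epsilon_n\to0$. By (A1), (A2), and compactness, there are finitely many pairs $(a_l,E_l)$ and an $\eta>0$ with the following property. Any two parameters at distance at least $\delta$ give values of $p_l(x)=P^0_{a_l,x}(E_l)$ that differ by more than $3\eta$ for some $l$.

For each $l$ and each $t\in\eta\mathbb Z\cap[0,1]$, one helper of class $a_l$ reports whether its empirical frequency of $E_l$ exceeds $t$. Call $x$ consistent if $p_l(x)\ge t-\eta$ for every positive report and $p_l(x)\le t+\eta$ for every negative one. By Hoeffding's inequality, $X$ is consistent with probability tending to one. Two consistent points have values of $p_l$ within $3\eta$ for every $l$. Hence the FC may output any consistent point. ∎

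## 3. OPTIMAL DECISION RULES

Define the divergence balls

$$B^0_c(a,x)=\{Q:D(Q\|P^0_{a,x})<1/c\},\qquad B^1_c(a,x)=\{Q:D(Q\|P^1_{a,x})<\beta/c\}.$$

They describe the empirical behavior that some sensor in the given state is likely to show when $X=x$. For $A\subseteq\Theta$, the **confusion graph** $G_c(A)$ has the pairs $(a,Q)$ as vertices. It has an arc

$$(a,Q)\to(a',Q')\quad\text{if}\quad Q\in B_c^0(a,x)\ \text{ and }\ Q'\in B_c^1(a',x)\ \text{ for some }x\in A.\tag{4}$$

We call $x$ a witness of the arc. The graph loses arcs as $c$ increases. It is **admissible** for an architecture if it meets the corresponding condition below.

| Architecture | Condition on the graph |
|---|---|
| Local decisions | No vertex is both the head of an arc and the tail of an arc |
| Ranking | There is no directed cycle, loops included |
| $M$ messages | The subgraph of each class has a proper $M$-coloring |
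| Centralized | There is no loop |

For each architecture, define the nondecreasing function

$$\Phi(c)=\sup\{\pi(A):A\text{ is closed and }G_c(A)\text{ is admissible}\}.\tag{5}$$

**Theorem 1.** *Under (A1), (A2), and (2), each of the four architectures satisfies*

$$\Phi(c^-)\le\liminf_{n\to\infty}(1-\mathsf P_{\rm is})\le\limsup_{n\to\infty}(1-\mathsf P_{\rm is})\le\Phi(c^+).$$

*In particular, $\mathsf P_{\rm is}\to1-\Phi(c)$ for all but countably many $c$.*

*Proof of achievability.* Take $c_1<c_0<c$ and a nonempty closed set $A$ for which $G_{c_1}(A)$ is admissible. Let $\mathcal N\subseteq A$ be a finite $\delta$-net of $A$. For each class, apply Lemma 2 with $\Lambda=1/c_1$ to the laws $P^s_{a,x}$, $x\in\mathcal N$, $s\in\{0,1\}$. Each sensor replaces its data by the vertex $(a,Q_C)$ of its cell.

For $x\in\mathcal N$, the probability under $P^s_{a,x}$ that $Q_C\notin B^s_{c_1}(a,x)$ is at most $\mathrm{poly}(k)\,e^{-k\beta^s/c_1}$. Apply Lemma 1(b), choosing $\alpha$ large and then $\delta$ small. For large $k$, this probability is at most $e^{-k\beta^s/c_0}$ under every $P^s_{a,x'}$ with $x'$ within $3\delta$ of $x$. Given $X=x'$, the expected number of sensors outside their balls at $x$ is therefore at most

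$$n^{1-c/c_0}+n^{\beta(1-c/c_0)+o(1)}\to0.\tag{6}$$

Suppose $X\in A$. By Lemma 3, the FC finds $\hat x\in\mathcal N$ within $3\delta$ of $X$, and it declares the helpers nominal. Since $\mathcal N$ is finite, (6) shows that with probability tending to one, every other sensor lies in the ball of its state at $\hat x$. On this event the following rules are correct.

- *Centralized.* Declare a sensor anomalous if $Q_C\in B^1_{c_1}(a,\hat x)$. There is no loop, so the two balls are disjoint.
- *$M$ messages.* Each sensor sends the color of its vertex. Declare it anomalous if that color occurs in $B^1_{c_1}(a,\hat x)$. Every nominal vertex is adjacent to this whole ball, so it has a different color.
- *Ranking.* The finitely many vertices in use can be given positive integer scores that increase along arcs. Helpers encode their bits as negative scores. The cut is the largest score of a vertex in one of the balls $B^0_{c_1}(a,\hat x)$.
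- *Local decisions.* A sensor declares itself anomalous if its vertex is the head of an arc. No helpers are needed.

Thus $\liminf(1-\mathsf P_{\rm is})\ge\pi(A)$.

*Proof of the converse.* Take $c<c_0<c_1<c_2$. By Lemma 1(c), we can partition $\Theta$ into finitely many Borel pieces such that any $x,x'$ in the closure of one piece satisfy

$$B^s_{c_2}(a,x')\subseteq B^s_{c_1}(a,x)\subseteq B^s_{c_0}(a,x').\tag{7}$$

Fix a representative of each piece and any sequence of rules. Pass to a subsequence along which the success probability tends to its upper limit and, for each piece, the probability that $X$ lies in it and $\hat S=S$ converges. Let $\mathcal N$ contain the representatives of the pieces with a positive limit, and let $A$ be the union of the closures of those pieces. The limiting success probability is at most $\pi(A)$. By (7), $G_{c_2}(A)$ is a subgraph of $G_{c_1}(\mathcal N)$. It therefore suffices to show that $G_{c_1}(\mathcal N)$ is admissible.

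Put $\eta=\beta(1-c/c_0)/2$. Lemma 1(a), (2), and (7) give the following fact.

> (∗) Fix $Q\in B^s_{c_1}(a,x)$, a point $x'$ in the piece of $x$, and $\theta>0$. Suppose an event concerning one sensor of class $a$ has probability at least $\theta$ when its data have law $Q^k$. Then for large $n$, given $X=x'$, that sensor is in state $s$ and the event occurs with probability at least $n^{-1+\eta}$.

Suppose $G_{c_1}(\mathcal N)$ is not admissible. In each case we find a witness $x\in\mathcal N$ such that, along a further subsequence, the success probability given $X=x'$ tends to zero for every $x'$ in its piece. By dominated convergence, this contradicts $x\in\mathcal N$.

*$M$ messages.* By the de Bruijn–Erdős theorem [15], some class contains a finite subgraph that is not $M$-colorable. Each sensor of that class colors a vertex $Q$ by its most likely message under $Q^k$. Each sensor thus has a monochromatic arc. Along a subsequence, one arc, with witness $x$, is monochromatic for $\Omega(n)$ sensors.

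By (∗), each of these sensors sends its corresponding message in *each* state with joint probability at least $n^{-1+\eta}$. Even an FC that knows $x'$ then errs on that sensor with at least this probability. Given $x'$, the pairs (state, message) are independent across sensors. Hence the success probability is at most $(1-n^{-1+\eta})^{\Omega(n)}\to0$.

*Centralized.* Let $(a,Q)$ carry a loop. Any test of a sensor of class $a$ has an outcome of $Q^k$-probability at least $1/2$. By (∗), the test errs with probability at least $n^{-1+\eta}$, even when $x'$ is known. The same product bound applies.

*Local decisions.* Let $(a,Q)$ be a tail with one witness and a head with another. At least half the sensors of class $a$ share a declaration that has $Q^k$-probability at least $1/2$. That declaration is wrong in one of the two roles of $Q$. Along a subsequence the role is fixed. On the piece of the corresponding witness, these sensors err independently with probability at least $n^{-1+\eta}$.

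*Ranking.* Take a directed cycle with vertices $(a_l,Q_l)$. Let $t_l$ be a median of the score of a uniformly chosen sensor of class $a_l$ whose data have law $Q_l^k$. Some arc of the cycle has $t_l\ge t_{l+1}$, and along a subsequence it is the same arc.

At least a third of the sensors of class $a_l$ score at least $t_l$ with $Q_l^k$-probability at least $1/4$. Likewise, at least a third of class $a_{l+1}$ score at most $t_{l+1}$ with $Q_{l+1}^k$-probability at least $1/4$. By (∗) and independence, with probability tending to one some nominal sensor scores at least $t_l$ and some anomalous sensor scores at most $t_{l+1}$. No cut separates them correctly. ∎

Define $c_{\rm loc}$, $c_{\rm rank}$, $c_M$, and $c_{\rm cen}$ as the infimum of those $c$ for which $G_c(\Theta)$ is admissible for the respective architecture, with $\inf\emptyset=\infty$.

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathsf P_{\rm is}\to0$ if $c$ is above the threshold of the architecture, and $\liminf\mathsf P_{\rm is}>0$ if $c$ is below it. Moreover, $c_M\to c_{\rm cen}$ as $M\to\infty$.*

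*Proof.* The first claim is immediate. For the second, take $c<c_1<c_2$ below the threshold. Then $G_{c_2}(\Theta)$ has a finite inadmissible subgraph. By Lemma 1(c), its arcs remain in $G_{c_1}$ when each witness is moved within a small ball. Any $A$ with $G_{c_1}(A)$ admissible must miss one of these finitely many balls. Each has positive prior mass, so $\Phi(c_1)<1$.

Finally, the centralized rule above uses only the indicators of $Q_C\in B^1_{c_1}(a,x)$ for $x\in\mathcal N$. These take a bounded number of values. ∎

**Remark 1.** With no restriction on $|S|$, the product rule of [1] declares anomalous the sensors whose marginal posterior odds exceed one. Among local decisions, it minimizes the expected number of misclassified sensors. By (6), it attains the threshold $c_{\rm loc}$. Theorem 4 shows that this threshold can be infinite when $c_3$ is finite.

## 4. SCALABLE DECISION RULES

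### 4.1. Ranking in a Fixed Network

We first settle the ranking problem in the regime of [1]. Fix $n\ge2$, treat each sensor as its own class, and let $k\to\infty$. Exactly one sensor is anomalous, independently of $X$, and each has positive probability of being that sensor. The FC selects the highest score, breaking ties by index. For $i\ne j$, give the arc $(i,Q)\to(j,Q')$ the cost

$$\inf_{x\in\Theta}\big[D(Q\|P^0_{i,x})+D(Q'\|P^1_{j,x})\big].\tag{8}$$

**Theorem 2.** *In this setting, under (A1), the best ranking rules satisfy*

$$\lim_{k\to\infty}-\frac1k\log\mathsf P_{\rm is}=\inf_{\text{directed cycles}}\ \max_{\text{arcs of the cycle}}\ \text{cost}.$$

*Proof.* Suppose a cycle of length $m$ has all costs below $E$. Draw data independently at its vertices, using $Q^k$ at $(i,Q)$. The ranking cannot increase all the way around the cycle. Hence on some arc $(i,Q)\to(j,Q')$, sensor $i$ outranks sensor $j$ with probability at least $1/m$.

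Choose $x$ for which the sum in (8) is below $E$. Apply Lemma 1(a) to the pair of sensors, and then Lemma 1(b). When $j$ is anomalous, the error probability is at least $e^{-kE}$ for large $k$, uniformly over a neighborhood of $x$. Thus the exponent is at most $E$.

Conversely, suppose the arcs of cost below $E$ form no cycle. Apply Lemma 2 to each sensor, with $\Lambda=E$ and a finite net of $\Theta$. Give the resulting vertices scores that increase along these arcs. An error requires a nominal sensor and the anomalous sensor to occupy vertices whose arc has cost at least $E$. By (3), this has probability at most $\mathrm{poly}(k)e^{-kE}$ at each point of the net. Lemma 1(b) extends the bound to $\Theta$, with a loss in the exponent that vanishes as the net is refined. ∎

**Remark 2 (A counterexample).** Take three sensors with gains $1,1,-1$ and standard Gaussian noise. Let $X$ be uniform on $[0,2b]$, and let a uniformly chosen sensor have an added bias $b>0$. The hypotheses of [1, Theorem 4] hold.

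For $x\in[0,b]$, the data of sensors 1 and 3 have the same joint law under $(S,X)=(\{1\},x)$ and $(S,X)=(\{3\},x+b)$. Every ranking rule, including that of [1], therefore errs with probability at least $1/6$ for every $k$. However, the mean vectors under the three hypotheses lie on the distinct parallel lines $be_i+\mathbb R(1,1,-1)$. Choosing the line nearest to the vector of sample means gives exponentially small error.

### 4.2. Isolating Anomalous Sensors with Few Messages

We return to (2). The next theorem shows that $\log_2p+O(1)$ bits per sensor suffice, although locating $X$ itself would take a number of bits proportional to $p$.

**Theorem 3.** *Assume (A1), and let $\Theta\subset\mathbb R^p$ be compact. Suppose that for each class, both maps $x\mapsto P^s_{a,x}$ are injective and $P^0_{a,x}\ne P^1_{a,x}$ for all $x$. Then $c_{2p+3}<\infty$.*

*Proof.* Fix a class and omit its index. Let $\mathcal P$ be the set of all laws $P_x^s$, with the total variation metric. It is the union of two copies of $\Theta$, so it is compact and has covering dimension at most $p$. Consequently, every finite open cover has a closed shrinking in which each point lies in at most $p+1$ sets [16].

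Call $P_x^0$ and $P_x^1$ neighbors. Each point has at most two neighbors. Call a set independent if it contains no pair of neighbors. By compactness, sets of small diameter are independent, and every closed independent set has an independent neighborhood.

Suppose $m>2p+3$ closed independent sets $F_1,\dots,F_m$ cover $\mathcal P$. After enlarging and then shrinking them, we may assume that each point lies in at most $p+1$ of them. The neighbors of a point of $F_m$ then meet at most $2p+2$ sets, so they miss some $F_j$ with $j<m$.

Let $N_j$ be the compact set of all neighbors of points of $F_j$. The relatively open sets $F_m\setminus N_j$, $j<m$, cover $F_m$. Shrink them to closed sets $F'_j$ that still cover $F_m$. The $m-1$ sets $F_j\cup F_j'$ are closed and independent, and they cover $\mathcal P$. Repeating this step leaves at most $2p+3$ sets.

Color $Q$ by the index of a set containing a point of $\mathcal P$ nearest to $Q$. By Pinsker's inequality, a monochromatic arc of $G_c(\Theta)$ with witness $x$ would put both $P_x^0$ and $P_x^1$ within $\sqrt{2/c}$ of one set. This is impossible for large $c$. ∎

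For bias faults, the whole tradeoff can be computed. Let $\Theta\subset\mathbb R^p$ be compact and convex, and let a sensor of class $a$ in state $s$ observe

$$Y^j=h_a^{\mathsf T}X+bs+N^j,\tag{9}$$

where $b>0$ and the vectors $h_a$ span $\mathbb R^p$. Write $g_z=g(\cdot-z)$, where $g$ is the noise density. We consider two cases, both of which satisfy (A1) and (A2).

- **(G)** The density $g$ is standard Gaussian, and $\beta\in(0,1]$ is arbitrary.
- **(L)** The density $g$ is positive and log-concave, $|(\log g)'(u)|=O(1+|u|)$ almost everywhere, and $\beta=1$.

Let $\mathcal C(d)=\inf_Q\max\{D(Q\|g),D(Q\|g_d)\}$ be the Chernoff information.

**Theorem 4.** *In model (9), suppose that $h_a^{\mathsf T}\Theta$ has length at least $5b$ for some class. Then*

$$c_{\rm cen}(b)=\frac{2(1+\sqrt\beta)^2}{b^2}\ \text{ in case (G)},\qquad c_{\rm cen}(b)=\frac1{\mathcal C(b)}\ \text{ in case (L)}.$$

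*In both cases $c_{\rm loc}=c_2=\infty$, and for $M\ge3$,*

$$c_M(b)=c_{\rm cen}\big((1-2/M)\,b\big).\tag{10}$$

*With one class, $c_{\rm rank}=c_{\rm cen}$. If two classes satisfy $h_1^{\mathsf T}(x-x')=b=-h_2^{\mathsf T}(x-x')$ for some $x,x'\in\Theta$, then $c_{\rm rank}=\infty$.*

*Proof.* In case (G), put $w=(1+\sqrt\beta)\sqrt{2/c}$. In case (L), define $w>0$ by $\mathcal C(w)=1/c$. This is well defined. Indeed, $\mathcal C(d)=\sup_{0\le\lambda\le1}-\log\int g^\lambda g_d^{1-\lambda}$ is finite, is convex by Prékopa's theorem, and vanishes only at zero. In both cases a loop exists exactly when $w>b$, which gives $c_{\rm cen}$.

*Reduction to the line.* We assign a real number $m(Q)$ to each vertex that meets an arc. In case (G), it is the mean of $Q$, for which $D(Q\|g_z)\ge(m(Q)-z)^2/2$. In case (L), it is the midpoint of $\{z:D(Q\|g_z)<1/c\}$, a set of diameter at most $w$. Every arc within a class then satisfies

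$$|m(Q')-m(Q)-b|\le w.\tag{11}$$

*Upper bound.* Let $\Delta=2b/M$, and color $Q$ by $\lfloor m(Q)/\Delta\rfloor \bmod M$. If $w\le b-\Delta$, then (11) puts $m(Q')-m(Q)$ in $[\Delta,(M-1)\Delta]$. The coloring is therefore proper.

*Lower bound.* Suppose $w>b-\Delta$, and choose $w'$ with $b-\Delta<w'<\min\{w,b\}$. There are laws $Q_y$, $y\in\mathbb R$, and radii $\rho_0+\rho_1=w'$ such that

$$D(Q_y\|g_z)<\beta^s/c\quad\text{whenever }|y-z|\le\rho_s,\qquad s\in\{0,1\}.$$

In case (G), take $Q_y=g_y$. In case (L), take $\rho_0=\rho_1=w'/2$ and translate a law $Q_0$ with $D(Q_0\|g_{\pm w'/2})<1/c$. This works because $z\mapsto D(Q_0\|g_z)$ is convex.

Choose a class whose range contains $[y_0-b,y_0+4b]$. For $y,y'\in[y_0,y_0+3b]$, there is an arc $Q_y\to Q_{y'}$ whenever $|y'-y-b|\le w'$. Suppose these vertices have a proper $M$-coloring $\gamma(y)$.

Let $y\in[y_0,y_0+b]$ and $d\in(b-w',\Delta)$. Since $(M-1)d<2b-d<b+w'$, both

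$$\{y,y+d,\dots,y+(M-1)d\}\quad\text{and}\quad\{y+d,\dots,y+Md\}$$

are cliques of size $M$. Hence $\gamma(y)=\gamma(y+Md)$. For nearby $y$ and $y'$, we can choose $d$ and $d'$ in this open interval with $y+Md=y'+Md'$. Thus $\gamma$ is locally constant, and so constant, on $[y_0,y_0+b]$. But $y_0$ and $y_0+b$ are adjacent, a contradiction. This proves (10). It also gives $c_2=\infty$, because $b-\Delta=0$ when $M=2$.

*The other architectures.* Local decisions are two-valued messages, so $c_{\rm loc}=\infty$. With one class and $w<b$, (11) shows that $m$ increases along arcs, so there is no cycle. Under the final hypothesis, put $u=h_1^{\mathsf T}x$ and $v=h_2^{\mathsf T}x'$. Then $x$ and $x'$ witness the two arcs of the cycle $(1,g_u)\to(2,g_v)\to(1,g_u)$ for every $c$. ∎

### 4.3. Estimation

Any slack above the isolation threshold can carry fine information about $X$ without enlarging the message alphabet.

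**Theorem 5.** *In model (9) with (2) and case (G), let $M\ge3$ and*

$$c>\frac{2(1+\sqrt\beta)^2}{b^2(1-2/M)^2}.$$

*There is an $M$-message rule for which $\mathbb P(\hat S\ne S)\to0$ and $\|\hat X-X\|=O_P((nk)^{-1/2})$. This is the rate attained from all the measurements when $S$ is known.*

*Proof.* Put $\rho_s=\sqrt{2\beta^s/c}$ and $\Delta=2b/M$. Choose $0<\tau<\min\{1,\Delta/4\}$ with $\rho_0+\rho_1+6\tau<b-\Delta$. Fix a class and put $z=h_a^{\mathsf T}X$. By Lemma 3, helpers provide $\tilde z$ with $|\tilde z-z|\le\tau/4$, with probability tending to one.

*Messages.* Divide the other sensors of the class evenly among all combinations of

- an offset $\theta\in\frac\tau4\mathbb Z\cap[0,\Delta]$,
- a frequency $\omega\in\{\sqrt k,\sqrt k+1\}$,
- a phase $\varphi\in\{0,\pi/2\}$.

A sensor with sample mean $\bar Y$ draws a sign $\xi\in\{\pm1\}$ with conditional mean $\cos(\omega\bar Y-\varphi)$. It sends

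$$\big\lfloor(\bar Y+\theta+\tau\xi)/\Delta\big\rfloor \bmod M.\tag{12}$$

*Isolation.* By a Gaussian tail bound and a union bound, with probability tending to one every sensor in state $s$ has $|\bar Y-z-bs|\le\rho_s+\tau$. Its value $\bar Y+\tau\xi$ then lies within $\rho_s+3\tau$ of $\tilde z+bs$. A point of the interval for $s=1$ exceeds a point of the interval for $s=0$ by an amount in $[\Delta,(M-1)\Delta]$. The two intervals therefore produce disjoint sets of messages, and the FC recovers $S$.

*Estimation.* The FC selects an offset for which $\tilde z+\theta$ is within $\tau/4$ of a multiple $l\Delta$. For each nominal sensor with this offset, it sets $\tilde\xi=1$ if the message is $l\bmod M$, and $\tilde\xi=-1$ otherwise. If $|\bar Y-\tilde z|<\tau/2$, then $\tilde\xi=\xi$.

Let $F_\omega(z')$ have as real and imaginary parts the means of $\tilde\xi$ for the two phases, when the signal is $z'$. On $|z'-\tilde z|\le\tau/4$,

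$$F_\omega(z')=e^{-\omega^2/(2k)}e^{\mathrm i\omega z'}+R_\omega(z'),\qquad |R_\omega|+|R_\omega'|\le n^{-\kappa}\tag{13}$$

for some $\kappa\in(0,1/2)$ and all large $n$. To see this, note that $R_\omega$ is the Gaussian mean of a bounded function supported on $|\bar Y-\tilde z|\ge\tau/2$. Both it and its derivative are thus at most $\mathrm{poly}(k)e^{-k\tau^2/32}$.

Each group has $\Omega(n)$ nominal sensors, so its sample average estimates the corresponding part of $F_\omega(z)$ within $O_P(n^{-1/2})$. Let $\hat z$ minimize the total distance to these averages over $|z'-\tilde z|\le\tau/4$. For both frequencies,

$$|F_\omega(\hat z)-F_\omega(z)|=O_P(n^{-1/2}).\tag{14}$$

By (13), $e^{\mathrm i\omega(\hat z-z)}=1+O_P(n^{-\kappa})$ for both frequencies. Dividing the two relations and using $|\hat z-z|\le1/2$ gives $|\hat z-z|=O_P(n^{-\kappa})$. On this scale, (13) with $\omega=\sqrt k$ bounds the left side of (14) below by $(\sqrt k/2-n^{-\kappa})|\hat z-z|$. Hence $|\hat z-z|=O_P((nk)^{-1/2})$. Since the $h_a$ span $\mathbb R^p$, least squares over the classes gives $\hat X$. ∎

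## 5. CASE STUDY

Table 1 evaluates (10) for Gaussian bias faults. The ratio does not depend on $\beta$, on $p$, or on how far the signal range exceeds $5b$.

**Table 1.** Measurements required, relative to centralized isolation.

| $M$ | 2 | 3 | 4 | 8 | 16 | 256 |
|---|---|---|---|---|---|---|
| $c_M/c_{\rm cen}$ | $\infty$ | 9 | 4 | 1.78 | 1.31 | 1.016 |

A polarity fault behaves differently. Let $X$ be uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. Take one class, with $P_x^0=\mathcal N(x,I)$, $P_x^1=\mathcal N(-x,I)$, and $\beta=1$.

**Theorem 6.** *In this model $c_{\rm cen}=2$ and $c_{\rm rank}=\infty$. Furthermore:*

*(a) $c_M<\infty$ if and only if $M\ge p+1$.*

*(b) If $M=\lfloor2^{pR}\rfloor$ with $R>0$ fixed, then $c_M\to2/(1-2^{-2R})$ as $p\to\infty$.*

*(c) If $M=2$ and $c>2$, then $\mathsf P_{\rm is}\to\mathbb P(|X_1|<\sqrt{2/c})$.*

*Proof.* Put $r=\sqrt{2/c}$. A loop exists exactly when $r>1$. The laws $\mathcal N(\pm x,I)$ always form a cycle. This proves the first two claims.

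Let $r<1$ and $\psi=\arcsin r$. If $D(Q\|\mathcal N(x,I))<1/c$, the mean of $Q$ makes an angle less than $\psi$ with $x$. Conversely, if a unit vector $u$ makes such an angle, then $\mathcal N(u\cos\psi,I)$ satisfies this divergence bound. Coloring $G_c(A)$ is therefore equivalent to coloring the sphere so that, for each $x\in A$, the open caps of angular radius $\psi$ about $x$ and $-x$ share no color. For $A=\Theta$, this says that each color class has angular diameter at most $\pi-2\psi$.

(a) Any cover of the sphere by $p$ closed sets has a member containing an antipodal pair, by the Lusternik–Schnirelmann theorem [17]. Applied to the closures of the color classes, this excludes $M\le p$. The $p+1$ Voronoi cells of a regular simplex have diameter less than $\pi$, so they give a coloring for large $c$.

(b) Let $\rho=\pi/2-\psi$. By the spherical isodiametric inequality [18], a closed set of diameter at most $2\rho$ has at most the measure of a cap of radius $\rho$. That measure is $(\sin\rho)^{p+o(p)}$. Conversely, $(\sin\rho)^{-p+o(p)}$ such caps cover the sphere [19]. The chromatic number is thus $(1-2/c)^{-p/2+o(p)}$, which gives the limit.

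(c) Coloring by the sign of the first coordinate is proper for $A=\{|x_1|\ge r\}$. Now take any closed $A$ with a proper two-coloring. For $x\in A$, the caps about $x$ and $-x$ are monochromatic, with opposite colors. Let $T$ be the closed set of points of $A\cup(-A)$ whose cap has the first color. The prior mass of $A$ is at most twice that of $T$.

The open $\psi$-neighborhood of $T$ is disjoint from its antipodal image, so its mass is at most $1/2$. Lévy's isoperimetric inequality states that caps have the smallest neighborhoods among sets of a given mass [20]. It bounds the mass of $T$ by $\mathbb P(X_1\ge r)$. Hence $\Phi(c)=\mathbb P(|X_1|\ge r)$. This is continuous in $c$, and Theorem 1 applies. ∎

## 6. CONCLUSION

In the large-network model of Section 2, the cost of summarizing data at the sensors is determined by the confusion graph. Marginal likelihood ratios and other local scores can fail even for bias faults. A cyclically colored quantizer with three values isolates Gaussian bias faults from $O(\log n)$ measurements and supports estimation at the centralized rate. For polarity faults, the number of messages must grow with the dimension.

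The general construction does not provide an efficient way to find an optimal coloring. The results also leave open a constant fraction of anomalies, a dimension that grows with $n$, and the best constant in the estimation error at a given isolation threshold.
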